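# Compressive Sensing of Mixtures of Factor Analyzers Using Designed Measurements: Construction and Optimal Performance Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mixture of $T$ factor analyzers with $d$ factors defines a dictionary of $T$ blocks of size $k=d+1$ in $\mathbb R^N$. We determine, up to universal constants, the worst-case number of linear measurements needed for a block restricted isometry with constant $\delta$, when the measurement matrix may depend on the dictionary. With one active block, this number is $\min\{N,\ k\sqrt T,\ \delta^{-2}(k+\log(2+\delta^4T))\}$, and no coherence assumption is needed. For well-conditioned dictionaries we obtain the exact order for any number of active blocks. We also obtain the exact order when the blocks have polynomially bounded covering numbers, in which case the usual $\delta^{-2}$ rate improves by a power. In particular, $O(\delta^{-2d/(d+6)})$ measurements suffice for a mixture tangent to a fixed $d$-dimensional manifold of unit-norm signals, however many components it has.**

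***Index Terms*—Block sparsity, compressive sensing, lower bounds, measurement design, mixture of factor analyzers, restricted isometry property, union of subspaces.**

## I. Introduction

Compressive sensing (CS) uses a model of a signal to acquire it from few linear measurements. One flexible model is the mixture of factor analyzers (MFA), which places each signal near one of $T$ affine spaces of dimension $d$. For example, signals that trace a smooth curve can be modeled by short tangent segments, so that $d=1$ and $T$ grows as the fit is refined.

Chen *et al.* [1] showed how to learn such a mixture and bounded the number of measurements it requires. Write $k=d+1$. Their main bound [1, Theorem 2], which builds on [2], assumes a block-coherence condition. It gives the restricted isometry property (RIP) with constant $\delta$ on all components for a random matrix with $O(\delta^{-2}(k\log(1/\delta)+\log T))$ rows. Dirksen [3, Corollary 5.4] lowered this to

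$$m=O\big(\delta^{-2}(k+\log T)\big),\tag{1}$$

and showed that $\log T$ can be replaced by a measure of the metric entropy of the components [3, Theorem 6.3]. For Gaussian matrices, (1) is sharp. Moreover, any matrix drawn without knowledge of the model needs order $\min\{N,k\delta^{-2}\}$ rows, even for one component [4].

In the setting of [1], however, the MFA is learned before anything is measured, so the matrix can be designed for it. Design has been studied for low-noise reconstruction of Gaussian mixtures [5] and for finite training sets [6]. The rank bound of Barvinok [7] and Pataki [8] gives an exact isometry on all components with $O(k\sqrt T)$ rows. The closest work is that of Jain [9], who proved that a designed matrix with $O(\delta^{-2}\log(2+\delta^2n))$ rows preserves the distances among $n$ points. This matches the lower bounds in [10] and [11]. Other known lower bounds come from Welch-type inequalities [12], [13], which miss the logarithmic factors, and from packing arguments [14, Ch. 10], which miss the dependence on $\delta$.

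This paper makes three contributions.

- We determine the optimal number of measurements for the RIP of [1, Theorem 2], for all $N,k,T$ and $\delta\le1/2$. For well-conditioned dictionaries we do the same for every number $L$ of active blocks (Theorem 1). The upper bounds here follow from the method of [9] and net arguments. The main new step is a lower bound that is uniform in all five parameters.
- We determine the optimal number when the blocks have polynomially bounded covering numbers (Theorem 2). For large $T$ and small $\delta$, this improves on the bounds supplied by [3] and [7]–[9] by a power of $\delta$.
- We deduce a bound for mixtures tangent to a manifold (Corollary 1). For a closed curve of unit-norm signals, $O(\delta^{-2/7})$ measurements suffice for every $T$.

Section II describes the model, and Section III constructs the measurement matrix. The bounds are stated, proved and discussed in Section IV. Section V concludes, and the Appendix proves three lemmas.

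## II. Mixtures of Factor Analyzers as Block Dictionaries

### A. Signal Model

As in the analysis of [1], a signal from component $t$ has the form $x=\mu_t+A_tw$, where $A_t\in\mathbb R^{N\times d}$. It therefore lies in a $k$-dimensional subspace $W_t$ containing $\mu_t$ and the columns of $A_t$. Let $\Psi[t]$ be an orthonormal basis of $W_t$, and let $\Psi=[\Psi[1]\cdots\Psi[T]]$ be the dictionary. We call both $\Psi[t]$ and $W_t$ a *block*. Blocks may repeat, and we allow any $1\le k\le N$.

### B. Distortion

For $\Phi\in\mathbb R^{m\times N}$ and a subspace $W$, set

$$B(u,v)=\langle\Phi u,\Phi v\rangle-\langle u,v\rangle,\qquad \varepsilon(W)=\max_{x\in W,\ \|x\|\le1}|B(x,x)|.$$

Since $B$ is symmetric,

$$|B(u,v)|\le\varepsilon(W)\|u\|\|v\|\qquad(u,v\in W).\tag{2}$$

We use two standard facts about nets. The unit sphere of a $D$-dimensional space has an $\eta$-net with at most $(1+2/\eta)^D$ points. Also, $\varepsilon(W)$ is at most twice the maximum of $|B(x,x)|$ over a $1/4$-net of the unit sphere of $W$.

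Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. The constants $c,C>0$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, are universal. The exception is Theorem 2 and its proof, where they may depend on the exponent $p$ only.

## III. Compressive Sensing Using a Designed Matrix

### A. Preserving Vectors With Individual Tolerances

The following lemma is Jain's rank reduction [9, Theorem 1.2 and Proposition 3.1], modified to give each vector its own tolerance in the manner of Lovett and Meka [15]. The Appendix contains a proof.

**Lemma 1:** Let $x_i\in\mathbb R^N$ be finitely many vectors, and let $\lambda_i\ge0$ satisfy $\sum_ie^{-\lambda_i^2}\le m^2/32$. Then some $\Phi\in\mathbb R^{m\times N}$ satisfies

$$|B(x_i,x_i)|\le\big(e^{43\lambda_i/\sqrt m}-1\big)\|x_i\|^2\quad\text{for all }i.$$

### B. Preserving Families of Subspaces

We combine Lemma 1 with direct measurement of one distinguished subspace. Measuring a principal subspace and compressing the remainder is a known device; see, e.g., [16].

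**Proposition 1:** Let $\mathcal G_\alpha$ be finitely many families of subspaces of dimension at most $D$, with $|\mathcal G_\alpha|\le n_\alpha$. Choose weights $\pi_\alpha>0$ with $\sum_\alpha\pi_\alpha\le1$, and put

$$R_\alpha=\frac{32D^2n_\alpha}{\pi_\alpha m^2}.$$

For any subspace $E$, there is a matrix with $m+\dim E$ rows such that $B(u,\cdot)=0$ for all $u\in E$ and, for every $W\in\mathcal G_\alpha$,

$$\varepsilon(W)\le\begin{cases}0,&R_\alpha\le1,\\[2pt] 2\Big(e^{43\sqrt{(3D+\log R_\alpha)/m}}-1\Big),&R_\alpha>1.\end{cases}\tag{3}$$

*Proof:* First let $E=\{0\}$. If $R_\alpha\le1$, take a basis of each $W\in\mathcal G_\alpha$ and its pairwise sums, all with $\lambda=0$. These are at most $D^2$ vectors per subspace, and they determine $B$ on $W$. If $R_\alpha>1$, take a $1/4$-net of the unit sphere of each $W$, with at most $9^D$ points, and set $\lambda^2=3D+\log R_\alpha$. In both cases the family contributes at most $\pi_\alpha m^2/32$ to $\sum e^{-\lambda^2}$, so Lemma 1 gives (3).

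For general $E$, let $P$ be the orthogonal projection onto $E^\perp$. Construct $\Phi'$ for the subspaces $PW$, and let $B'$ be its error form. Stack an orthonormal basis of $E$, as rows, on top of $\Phi'P$. Then $B(u,v)=B'(Pu,Pv)$, which gives both conclusions. ∎

Consider a single family of $n$ subspaces, with $\pi=1$ and $E=\{0\}$. If $m\ge6D\sqrt n$, then $R\le1$. If $m\ge6D\delta^{-2}$, then $R\le\delta^4n$. Hence, for $0<\delta\le1$, all $n$ subspaces can be given distortion at most $\delta$ with

$$m\lesssim\min\big\{D\sqrt n,\ \delta^{-2}(D+\log(2+\delta^4n))\big\}.\tag{4}$$

## IV. Bounds on the Number of Designed Measurements

The statements use three notions.

*a) Block RIP:* Let $\delta_L(\Phi)$ be the largest value of $\varepsilon(W)$ over all sums $W$ of at most $L$ blocks. In particular, $\delta_1(\Phi)\le\delta$ means that

$$(1-\delta)\|\theta\|^2\le\|\Phi\Psi\theta\|^2\le(1+\delta)\|\theta\|^2$$

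for every block 1-sparse $\theta$. This is the conclusion of [1, Theorem 2], with the scaling absorbed into $\Phi$.

*b) Admissibility:* The dictionary is *$L$-admissible* if $\frac12\|\theta\|^2\le\|\Psi\theta\|^2\le\frac32\|\theta\|^2$ for all block $L$-sparse $\theta$. Every dictionary is 1-admissible. Let $\mu_B=k^{-1}\max_{t\ne t'}\|\Psi[t]^\top\Psi[t']\|$. For orthonormal blocks, the coherence condition of [17] used in [1] reads $(2L-1)k\mu_B<1$. It implies $L$-admissibility, because the Gram matrix of $L$ blocks is within $(L-1)k\mu_B$ of the identity.

*c) Regularity:* The distance between two subspaces is the norm of the difference of their orthogonal projections. For $V\ge1$ and $p>0$, the dictionary is *$(V,p)$-regular* if, for every $r\in(0,1]$, one can choose at most $Vr^{-p}$ blocks so that every block is within distance $r$ of a chosen one. Every dictionary is $(T,p)$-regular.

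### A. Block-Sparsity Result

Let $m_L(N,k,T,\delta)$ be the least $m$ such that every $L$-admissible dictionary with these dimensions has a matrix $\Phi\in\mathbb R^{m\times N}$ with $\delta_L(\Phi)\le\delta$.

**Theorem 1:** For $1\le k\le N$, $T\ge1$ and $0<\delta\le1/2$,

$$m_1\asymp\min\Big\{N,\ k\sqrt T,\ \frac{k+\log(2+\delta^4T)}{\delta^2}\Big\}.\tag{5}$$

If $2\le L\le T$ and an $L$-admissible dictionary with these dimensions exists, then

$$m_L\asymp\min\Big\{N,\ kT,\ \frac{L}{\delta^2}\Big(k+\log\frac{eT}{L}\Big),\ \frac{L^2}{\delta^2}\Big(k+\log\Big(2+\frac{\delta^2T}{L^2}\Big)\Big)\Big\}.\tag{6}$$

For $L=2$, the upper bound in (6) holds for every dictionary, admissible or not.

### B. Covering-Number Result

Let $m_{\rm reg}$ be the least $m$ such that every $(V,p)$-regular dictionary of $T$ blocks of size $k$ in $\mathbb R^N$ has an $m$-row matrix with $\delta_1(\Phi)\le\delta$.

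**Theorem 2:** Let $p>0$, $1\le k\le N$, $1\le V\le T$ and $0<\delta\le1/2$. With constants depending only on $p$,

$$m_{\rm reg}\asymp\min\Big\{N,\ k\sqrt T,\ \frac{k+\log(2+\delta^4V)}{\delta^2},\ \frac{k}{\delta^2}(\delta^4V)^{\frac2{p+4}},\ \frac{k}{\delta^2}(\delta^3V)^{\frac4{p+6}}\Big\}.\tag{7}$$

The upper bound also holds for $V>T$.

**Corollary 1:** Let $\mathcal M$ be a compact smooth $d$-dimensional submanifold, without boundary, of the unit sphere of $\mathbb R^N$, where $d\ge1$. Let $\tau$ be its reach in $\mathbb R^N$. Consider an MFA with any finite number of components, whose means lie on $\mathcal M$ and whose loadings span the tangent spaces at the means. Then $\delta_1(\Phi)\le\delta$ can be achieved, for $0<\delta\le1/2$, with

$$m\le C_d\big(\operatorname{vol}(\mathcal M)/\tau^d\big)^{4/(d+6)}\,\delta^{-2d/(d+6)}.$$

*Proof:* The projection onto the block at $x$ is $xx^\top+P_x$, where $P_x$ projects onto the tangent space. By [18], the largest angle $\varphi$ between the tangent spaces at $x$ and $y$ satisfies $\sin(\varphi/2)\le\|x-y\|/(2\tau)$. Thus $\|P_x-P_y\|\le\|x-y\|/\tau$. Since $\tau\le1$, the two blocks are within distance $2\|x-y\|/\tau$.

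For $r\le1$, a ball of radius $r\tau/4$ centered on $\mathcal M$ meets $\mathcal M$ in volume at least $c_d(r\tau)^d$ [19, Lemma 5.3]. A maximal $(r\tau/2)$-separated set of means therefore shows that the dictionary is $(C_d\operatorname{vol}(\mathcal M)/\tau^d,\,d)$-regular. The last term of (7) gives the claim. ∎

### C. Proof of Theorem 1

Write $\Lambda=L(k+\log(eT/L))$ and $\ell=\lfloor L/2\rfloor$.

*1) Upper bounds.* Measuring the span of the dictionary takes at most $\min\{N,kT\}$ rows. The other terms of (5) come from (4). The third term of (6) follows by applying (4) to the $\binom TL\le(eT/L)^L$ sums of $L$ blocks.

For the fourth term, apply (4) with accuracy $\delta/(2L)$ to the at most $T^2$ sums of two blocks. For $L=2$ this already finishes the proof, without admissibility. In general, let $x=\Psi\theta=\sum_tx_t$, with at most $L$ nonzero terms $x_t=\Psi[t]\theta[t]$. By (2) and admissibility,

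$$|B(x,x)|\le\frac{\delta}{2L}\Big(\sum_t\|x_t\|\Big)^2\le\frac\delta2\|\theta\|^2\le\delta\|x\|^2.$$

*2) A hard dictionary.* We combine coordinate blocks with Gaussian blocks, as Larsen and Nelson [20] did for single vectors. The aim is to show that the error form of every matrix with few rows contains a rectangle of large entries with a common sign. Let $G_t$ be independent $n\times k$ matrices with independent standard normal entries. The next two lemmas are proved in the Appendix.

**Lemma 2:** Let $n\ge C\Lambda$. Form $T$ blocks, of which some (possibly none) consist of distinct coordinate vectors and the rest equal $G_t/\sqrt n$. With probability at least $0.9$, the Gram matrix of every $L$ blocks is within $1/10$ of the identity. On this event, $\|G_t\|\le2\sqrt n$ for all $t$, and orthonormalizing each block gives an $L$-admissible dictionary.

**Lemma 3:** Let $k$ divide $n$, let $\kappa=kT'/n\ge C$, and set $\sigma^2=\max\{k,\log\kappa\}$. With probability at least $0.8$, every unit vector $v\in\mathbb R^n$ satisfies $\|G_t^\top v\|\ge\sigma/20$ for at least $n/k$ indices $t\le T'$.

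**Proposition 2:** There is a universal constant $C_1$ with the following property. Let $2\le L\le T$, and let $n$ be a multiple of $k$ with $C_1\Lambda\le n\le kT/C_1$. Then there is an $L$-admissible dictionary in $\mathbb R^n$ for which every $\Phi$ with at most $n/2$ rows satisfies

$$n\,\delta_L(\Phi)^2\gtrsim\min\big\{\Lambda,\ L^2(k+\log(kT/n))\big\}.\tag{8}$$

*Proof:* Split $e_1,\dots,e_n$ into $n/k$ blocks, and add the $T'=T-n/k\ge T/2$ blocks $Y_t=G_t(G_t^\top G_t)^{-1/2}$. For large $C_1$, we may fix an outcome for which the conclusions of Lemmas 2 and 3 both hold.

Put $H=\Phi^\top\Phi-I$, and let $P$ be the orthogonal projection onto $\ker\Phi$. Since $PH=-P$, we have $\|He_i\|\ge\|Pe_i\|$. Also $\sum_i\|Pe_i\|^2\ge n/2$, and each term is at most one. Hence $\|He_i\|\ge1/2$ for at least $n/3$ indices $i$.

Set $\gamma=\sigma/(160\sqrt n)$, and call $(i,t)$ *heavy* if $\|Y_t^\top He_i\|\ge2\gamma$. We have $\|Y_t^\top v\|\ge\|G_t^\top v\|/(2\sqrt n)$ for all $v$. By Lemma 3, each of the above indices $i$ therefore belongs to at least $n/k\ge\ell$ heavy pairs.

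Define

$$s=\max\Big\{1,\ \min\Big\{\ell,\Big\lfloor\frac{\log(T'/L)}{10\sigma^2}\Big\rfloor\Big\}\Big\}.$$

We claim that there are sets $\mathcal I$ and $\mathcal T$, of sizes $s$ and $\ell$, and unit vectors $y_t\in\operatorname{range}Y_t$, such that

$$B(e_i,y_t)\ge\gamma\qquad(i\in\mathcal I,\ t\in\mathcal T).\tag{9}$$

If $s=1$, take one index $i$ and $\ell$ of its heavy pairs.

Suppose that $s\ge2$, so that $T'\ge Le^{10\sigma^2s}$. Fix a $1/2$-net of the unit sphere of $\mathbb R^k$ with at most $5^k$ points. For each heavy pair, some net point $\eta$ satisfies $B(e_i,Y_t\eta)\ge\gamma$. For each $t$, choose the net point $\eta_t$ that serves the most indices $i$, and put $y_t=Y_t\eta_t$. Join $i$ to $t$ when $B(e_i,y_t)\ge\gamma$. This bipartite graph has at least $5^{-k}n^2/(3k)=\rho nT'$ edges, where

$$\rho=\frac{5^{-k}}{3\kappa}\ge e^{-4\sigma^2}.$$

Moreover, $n=kT'/\kappa\ge Le^{9\sigma^2}$, so $\rho n\ge2s$.

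We now use the counting argument of Kővári, Sós and Turán [21]. If $D_t$ is the degree of $t$, convexity gives

$$\sum_t\binom{D_t}{s}\ge\sum_t\frac{(D_t-s)_+^s}{s!}\ge T'\frac{(\rho n/2)^s}{s!}\ge T'\Big(\frac\rho2\Big)^s\binom ns.$$

Thus some $s$ indices $i$ have at least $T'(\rho/2)^s\ge T'e^{-5\sigma^2s}\ge L$ common neighbors. This proves (9).

The vectors $u=\sum_{i\in\mathcal I}e_i$ and $v=\sum_{t\in\mathcal T}y_t$ lie in a sum of at most $s+\ell\le L$ blocks. They satisfy $\|u\|^2=s$, $\|v\|^2\le3\ell/2$ and $B(u,v)\ge s\ell\gamma$. By (2),

$$n\,\delta_L(\Phi)^2\gtrsim Ls\sigma^2\gtrsim L\min\{L\sigma^2,\ \sigma^2+\log(T'/L)\}.$$

Finally, $\sigma^2\gtrsim k+\log(kT/n)$ and $\sigma^2+\log(T'/L)\gtrsim\Lambda/L$. This gives (8). ∎

*3) Lower bound in (6).* For use in step 4, we prove this for all $\delta\le3/4$. Let $m=m_L$.

We first recall the packing argument showing that $m\gtrsim\Lambda$. Take any admissible dictionary and a matrix for it. For block $L$-sparse $\theta$,

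$$\tfrac18\|\theta\|^2\le\|\Phi\Psi\theta\|^2\le3\|\theta\|^2.$$

Injectivity gives $m\ge Lk$. By [14, Lemma 10.12], there are at least $(T/(4\ell))^{\ell/2}$ subsets of $\{1,\dots,T\}$ of size $\ell$ whose pairwise intersections have size less than $\ell/2$. Place their normalized indicator vectors on the first coordinates of the blocks. The images under $\Phi\Psi$ are $8^{-1/2}$-separated and have norm at most $\sqrt3$, so there are at most $11^m$ of them. Together these two bounds give $m\gtrsim\Lambda$.

Let $n$ be the least multiple of $k$ that is at least $\max\{2m,C_1\Lambda\}$. Then $n\lesssim m$. If $n>N$ or $n>kT/C_1$, we are done. Otherwise, apply Proposition 2 in $\mathbb R^n\subseteq\mathbb R^N$. Either $n\gtrsim\delta^{-2}\Lambda$, which is the third term of (6), or

$$z:=\delta^2n/L^2\gtrsim k+\log(kT/n).$$

In the latter case $z\gtrsim1$ and

$$k+\log(2+\delta^2T/L^2)\le k+\log(2+z)+\log(kT/n)\lesssim z,$$

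which gives the fourth term.

*4) Lower bound in (5).* Since $m_1\ge k$, we may assume that $T\ge8$ and $N\ge C_2(k+\log8)$ for a large constant $C_2$.

Suppose first that $N\ge C_2(k+\log T)$. Put $k_0=\max\{1,\lfloor k/2\rfloor\}$ and $T_0=\lfloor\sqrt{T/2}\rfloor\ge2$. By Lemma 2, there exist 2-admissible dictionaries of $T_0$ blocks of size $k_0$. Consider any of them.

- If $k\ge2$, enlarge each sum of two blocks to a $k$-dimensional subspace.
- If $k=1$, replace each such sum, which is a plane, by four lines at multiples of the angle $\pi/4$. A quadratic form on the unit circle equals $a+b\cos(2\varphi-\varphi_0)$. Its maximum modulus is therefore at most $\sqrt2$ times its maximum modulus on these lines.

In both cases we obtain at most $T$ subspaces of dimension $k$. Hence

$$m_1(N,k,T,\delta)\ge m_2(N,k_0,T_0,\sqrt2\,\delta).$$

Step 3 now gives (5), because $\log(eT_0/2)\gtrsim\log(2+\delta^2T_0/2)\asymp\log(2+\delta^4T)$.

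If instead $N<C_2(k+\log T)$, let $T_1\ge8$ be the largest integer with $N\ge C_2(k+\log T_1)$. Then $N\asymp k+\log T_1$. Both $k\sqrt{T_1}$ and $\delta^{-2}(k+\log(2+\delta^4T_1))$ are $\gtrsim k+\log T_1$. Since $m_1$ is nondecreasing in $T$, the previous case gives $m_1\gtrsim N$. ∎

### D. Proof of Theorem 2

The first two terms of the upper bound come from Theorem 1. For the others we apply Proposition 1 at all scales at once. The combination of chaining with partial coloring comes from geometric discrepancy theory [22]. Write $\omega=m/k$, and note that

$$e^{\eta u}-1\le\eta e^u\qquad(0\le\eta\le1,\ u\ge0).\tag{10}$$

*1) Decomposition across scales.* For $0\le j\le j_*$, let $\mathcal N_j$ be a set of at most $V2^{pj}$ blocks that covers the dictionary at distance $2^{-j}$. We may take $j_*$ arbitrarily large, and we take it large enough that $\mathcal N_{j_*}$ contains every distinct block. Give each member of $\mathcal N_j$, $j\ge1$, a parent in $\mathcal N_{j-1}$ at distance at most $2^{1-j}$.

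Let $x$ be a unit vector in a block $S_{j_*}$, and let $S_j\in\mathcal N_j$ be its ancestors. Put $S_{-1}=\{0\}$ and $x_{j_*}=x$. Let $x_{j-1}$ be the orthogonal projection of $x_j$ onto $S_{j-1}$. The increments $\Delta_j=x_j-x_{j-1}$ satisfy

$$x=\sum_{j=0}^{j_*}\Delta_j,\qquad\|\Delta_j\|\le2^{1-j}.$$

For $i\le j$, both $\Delta_i$ and $\Delta_j$ lie in $S_{i-1}+S_i+S_{j-1}+S_j$, and this subspace is determined by $S_j$. These subspaces thus form a family $\mathcal G_{ij}$ with at most $V2^{pj}$ members, each of dimension at most $4k$. Let $\varepsilon_{ij}$ be the largest distortion in this family. If $B(x_{i_0-1},\cdot)=0$ for some $i_0\ge0$, then (2) gives

$$|B(x,x)|\le8\sum_{i_0\le i\le j}2^{-i-j}\varepsilon_{ij}.\tag{11}$$

*2) The third term.* Let $m\ge K\delta^{-2}(k+\log(2+\delta^4V))$, where $K\ge1$. Apply Proposition 1 with $E=\{0\}$ and $\pi_{ij}=2^{-i-j-2}$. Then

$$R_{ij}\le C2^{(p+2)j}V/\omega^2\le C2^{(p+2)j}\delta^4V,$$

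so $(12k+\log R_{ij})/m\le C(1+j)\delta^2/K$. By (3) and (10),

$$\varepsilon_{ij}\le2\delta K^{-1/2}e^{C\sqrt{1+j}}.$$

With $i_0=0$, the right side of (11) is at most $C\delta K^{-1/2}$. This is at most $\delta$ when $K$ is large.

*3) The last two terms.* We show that, for every $m\ge k$, some matrix with at most $2m$ rows satisfies

$$\delta_1(\Phi)\lesssim\omega^{-1/2}\Big(\frac V{\omega^2}\Big)^{1/p}\min\Big\{1,\Big(\frac V\omega\Big)^{1/p}\Big\}.\tag{12}$$

The two choices in the minimum show that it suffices to take $\omega$ of order

$$V^{2/(p+4)}\delta^{-2p/(p+4)}\qquad\text{or}\qquad V^{4/(p+6)}\delta^{-2p/(p+6)}.$$

Both quantities are at least one, and multiplying them by $k$ gives the last two terms of (7).

Let $i_0$ be the least nonnegative integer with $V2^{pi_0}>\omega$, and take $j_*\ge i_0$. Let $E$ be the span of the blocks in $\mathcal N_{i_0-1}$, with $E=\{0\}$ if $i_0=0$. Then $\dim E\le m$ and $x_{i_0-1}\in E$. Also let $J=\lfloor p^{-1}\log_2(\omega^2/V)\rfloor$, which may be negative. These choices give

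$$2^{-i_0}\le\min\{1,(V/\omega)^{1/p}\},\qquad2^{-J}\le2(V/\omega^2)^{1/p}.\tag{13}$$

For $i_0\le i\le j$, write $a=i-i_0$ and $q=j-J$. Choose

$$\pi_{ij}=c\,2^{-p(a+|q|)/4},$$

with $c$ small enough that the sum over all $a\ge0$ and $q\in\mathbb Z$ is at most one. Apply Proposition 1 with these weights and the subspace $E$. Since $V2^{pj}/\omega^2\le2^{pq}$,

$$R_{ij}\le C\,2^{p(q+(a+|q|)/4)}.$$

Consequently $\varepsilon_{ij}=0$ unless $q\ge-a/3-C$. In the remaining cases, $(12k+\log R_{ij})/m\le C(1+a+|q|)/\omega$. By (3) and (10),

$$\varepsilon_{ij}\le2\omega^{-1/2}e^{C\sqrt{1+a+|q|}}.$$

Substitution in (11) yields

$$|B(x,x)|\le16\,\omega^{-1/2}2^{-i_0-J}\sum_{a\ge0}\ \sum_{q\ge-a/3-C}2^{-a-q}e^{C\sqrt{1+a+|q|}}.$$

On this range of summation, $a+q\ge(a+|q|)/2-C$, so the double sum is bounded. Together with (13), this proves (12).

*4) Lower bound.* Let $m=m_{\rm reg}\ge k$. Any dictionary with at most $\lfloor V\rfloor$ distinct blocks is $(V,p)$-regular. Theorem 1 therefore gives

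$$m\gtrsim\min\{N,\ k\sqrt V,\ \delta^{-2}(k+\log(2+\delta^4V))\}.$$

If $\delta^4V\ge1$, then $k\sqrt V\gtrsim\delta^{-2}(k+\log(2+\delta^4V))$, and we are done. If $\delta^4V<1$, then $m\gtrsim\min\{N,k\sqrt V\}$. We may thus assume that $\omega\gtrsim\sqrt V$.

Put $k_0=\max\{1,\lfloor k/2\rfloor\}$, $b=\lceil2m/k_0\rceil\asymp\omega$ and $n=bk_0$. If $n+k>N$ or $(b+1)^2>T$, then $m\gtrsim\min\{N,k\sqrt T\}$, and again we are done. Otherwise we build a dictionary in $\mathbb R^k\oplus\mathbb R^n\subseteq\mathbb R^N$.

Let $F_1,\dots,F_b:\mathbb R^{k_0}\to\mathbb R^n$ be the embeddings onto consecutive coordinate blocks, and let $F_0=0$. Let $Q,Q':\mathbb R^k\to\mathbb R^{k_0}$ select the first and the last $k_0$ coordinates. Set

$$h=\tfrac14\min\Big\{1,\Big(\frac V{b+1}\Big)^{1/p}\Big\},\qquad h'=\tfrac14\min\Big\{1,\Big(\frac V{(b+1)^2}\Big)^{1/p}\Big\}\le h.$$

For $0\le i,j\le b$, let $W_{ij}$ be the $k$-dimensional subspace of vectors

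$$w_{ij}(u)=\big(u,\ hF_iQu+h'F_jQ'u\big),\qquad u\in\mathbb R^k.$$

Repeat blocks as needed to obtain $T$ of them.

This dictionary is $(V,p)$-regular. Indeed, the distance between the graphs of two matrices is at most the norm of their difference, so the following covers work at radius $r$.

- If $r\ge2h$, the single block $W_{00}$ suffices.
- If $h'\le r<2h$, the blocks $W_{i0}$ suffice, and $b+1\le V(4h)^{-p}\le Vr^{-p}$.
- If $r<h'$, all blocks can be used, since $(b+1)^2\le V(4h')^{-p}\le Vr^{-p}$.

Let $\Phi$ have $m$ rows and satisfy $\delta_1(\Phi)\le\delta$. Let $H$ be the matrix of $B$ restricted to $\mathbb R^n$, and put $\beta_{ij}=B(w_{ij}(u),w_{ij}(u))$. Expanding the quadratic form gives

$$\beta_{ij}-\beta_{i0}-\beta_{0j}+\beta_{00}=2hh'\,(Qu)^\top F_i^\top HF_j\,(Q'u).$$

For $k\ge2$, any pair of unit vectors equals $(Qu,Q'u)$ for some $u$ with $\|u\|^2=2$. For $k=1$, take $u=1$. Each of the four terms on the left is then $O(\delta)$. Hence

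$$hh'\,\|F_i^\top HF_j\|\lesssim\delta\qquad(1\le i,j\le b).$$

On the other hand, $H$ has the eigenvalue $-1$ with multiplicity at least $n-m\ge n/2$. As in the Welch bound,

$$\frac{bk_0}2\le\|H\|_F^2\le b^2k_0\max_{i,j}\|F_i^\top HF_j\|^2.$$

It follows that $\delta\gtrsim hh'b^{-1/2}$. Since $b\asymp\omega\gtrsim\sqrt V$, the quantity $hh'b^{-1/2}$ is comparable to the right side of (12). Solving for $\omega$ shows that $m$ is at least a constant times the smaller of the last two terms of (7). ∎

### E. Discussion of the Bounds

*Comparison with random measurements.* Up to a constant, (5) never exceeds (1), and it removes both the factor $\log(1/\delta)$ and the coherence hypothesis of [1, Theorem 2]. Theorem 2 gives a larger gain. Fix $k$, $V$ and $p$, and let $N$ and $T$ be large. As $\delta\to0$, the entropy bound of [3] is of order $\delta^{-2}$, whereas the optimum is of order $\delta^{-2p/(p+6)}$.

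The three factors in (12) have separate origins. The first is the usual fluctuation of a random projection. The second arises because about $m^2$ quadratic constraints can be met exactly. The third arises because an $m$-dimensional subspace can be measured directly.

*The coherence hypothesis does not lower the worst case.* For orthonormal blocks, the hypothesis of [1, Theorem 2] says that distinct blocks intersect only at the origin, which requires $N\ge2k$ when $T\ge2$. The lower bound in (5) persists under it. To see this, take a dictionary that needs $m_1$ rows, and let $X$ be its span. If $\dim X<2k$, then $m_1<2k$, while every dictionary needs $k$ rows. Otherwise, approximate the dictionary by generic dictionaries inside $X$, which satisfy the hypothesis. If all of these admitted $m_1-1$ rows, their matrices would be eventually bounded on $X$. A subsequential limit would then serve the original dictionary, a contradiction.

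*Dependence on the number of active blocks.* The familiar rate $\delta^{-2}L(k+\log(eT/L))$ is not always optimal, even when it is far below $\min\{N,kT\}$. Take $k$ fixed, $N$ large, $T\asymp\delta^{-2}\log^3(1/\delta)$ and $2\le L\le\log(1/\delta)$. As $\delta\to0$, (6) becomes

$$m_L\asymp\delta^{-2}\min\{L^2\log\log(1/\delta),\ L\log(1/\delta)\}.$$

The optimum thus grows quadratically in $L$ until it meets the Gaussian rate.

*Recovery.* The RIP for one block does not by itself distinguish the components, but the case $L=2$ does control reconstruction. Suppose that $\delta_2(\Phi)\le\delta$ and $y=\Phi x+e$, with $x\in\bigcup_tW_t$. Any minimizer $\hat x$ of $\|y-\Phi\hat x\|$ over this union satisfies $\|\Phi(\hat x-x)\|\le2\|e\|$, and hence $\|\hat x-x\|\le2\|e\|/\sqrt{1-\delta}$. By Theorem 1, this guarantee is available for every MFA with $O(\delta^{-2}(k+\log(2+\delta^2T)))$ measurements.

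## V. Conclusion

We have determined the order of the number of linear measurements needed for the block RIP of a learned MFA, both for arbitrary dictionaries and for dictionaries with polynomial covering numbers. For admissible dictionaries, the order is determined at every block-sparsity level. The gains over (1) rely on knowing the dictionary. We have not optimized the constants or analyzed the running time of the construction. The exact order for $L\ge3$ without admissibility is not settled here.

## Appendix

*1) Proof of Lemma 1.* We follow the matrix walk of [9]. Suppose that the vectors currently lie in $\mathbb R^n$, with $n>m$. Discard zero vectors, normalize the others, and put $b_i=\lambda_i\sqrt{32/n}$.

Consider symmetric matrices $X$ with $\|X\|\le1$ and $|x_i^\top Xx_i|\le b_i$ for all $i$. Let $Z(X)$ be the span of the eigenvectors of $X$ with eigenvalue $\pm1$. Let $\mathcal A(X)$ be the set of indices with $|x_i^\top Xx_i|=b_i$. Let $\mathcal D(X)$ be the space of symmetric matrices $\Delta$ that vanish on $Z(X)$ and satisfy $x_i^\top\Delta x_i=0$ for $i\in\mathcal A(X)$. Then

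$$\dim\mathcal D(X)\ge\tfrac12(n-\dim Z(X))^2-|\mathcal A(X)|.\tag{14}$$

Start at $X_0=0$ and run standard Brownian motion, for the Frobenius inner product, in the directions of $\mathcal D$. Whenever $Z$ or $\mathcal A$ grows, update $\mathcal D$ and continue. Neither $Z$ nor $\mathcal A$ can shrink, so there are finitely many updates and $\dim\mathcal D(X_u)$ is nonincreasing. By continuity, all constraints remain satisfied. The process is a bounded continuous martingale. At time $u_0=16/n$, the Itô isometry gives

$$n\ge\mathbb E\|X_{u_0}\|_F^2=\mathbb E\int_0^{u_0}\dim\mathcal D(X_u)\,du\ge u_0\,\mathbb E\dim\mathcal D(X_{u_0}).$$

Thus $\mathbb E\dim\mathcal D(X_{u_0})\le n^2/16$.

Each $x_i^\top X_ux_i$ is a continuous martingale with quadratic variation at most $u$. Therefore

$$\Pr\big(i\in\mathcal A(X_{u_0})\big)\le2e^{-b_i^2/(2u_0)}=2e^{-\lambda_i^2},$$

which is trivially true also for $\lambda_i=0$. It follows that $\mathbb E|\mathcal A(X_{u_0})|\le n^2/16$. By (14), $\mathbb E(n-\dim Z(X_{u_0}))^2\le n^2/4$, so some outcome $X$ has $\dim Z(X)\ge n/2$.

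Replacing $X$ by $-X$ if necessary, we may assume that at least $n/4$ eigenvalues equal $-1$. Then $I+X=M^\top M$ for a matrix $M$ with at most $3n/4$ rows. This matrix multiplies $\|x_i\|^2$ by a factor in $[1-b_i,1+b_i]$.

Repeat the step, with the same $\lambda_i$, until the dimension is at most $m$. For vector $i$, the tolerances of all steps sum to at most

$$\lambda_i\sqrt{32/m}\,\sum_{j\ge0}(3/4)^{j/2}\le43\lambda_i/\sqrt m.$$

Let $\Phi$ be the product of the matrices, padded with zero rows. The lemma follows from $|\prod_j(1+\xi_j)-1|\le\exp(\sum_j|\xi_j|)-1$. ∎

*2) Proof of Lemma 2.* For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+u$ of $\sqrt a$, except with probability $2e^{-u^2/2}$ [23, Theorem II.13].

Fix $L$ blocks, and apply this with $u=4\sqrt\Lambda$ to two matrices. The first consists of their Gaussian columns. The second is its submatrix on the rows belonging to their coordinate blocks, and has at most $Lk$ rows and columns. The Gram matrix of the $L$ blocks is then within $C\sqrt{\Lambda/n}\le1/10$ of the identity. There are at most $e^\Lambda$ choices of blocks, so the total failure probability is at most $4e^{-7\Lambda}<0.1$.

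On this event, $\|G_t\|^2\le1.1n$. After each block is orthonormalized, the Gram eigenvalues lie in $[9/11,11/9]$. ∎

*3) Proof of Lemma 3.* Let $g$ be standard Gaussian in $\mathbb R^k$, and let $\zeta=\Pr(\|g\|<\sigma/10)$. If $k\ge\log\kappa$, the chi-square Chernoff bound gives $\zeta\le(e/100)^{k/2}\le e^{-k}$. Otherwise, for large $\kappa$,

$$\zeta\le1-\Pr\big(|g_1|\ge\sqrt{\log\kappa}/10\big)\le\exp(-\kappa^{-1/4}).$$

In both cases, $\zeta\le\exp(-k\kappa^{-1/2})$ once $\kappa$ is large.

For a fixed unit vector $v$, the probability that fewer than $2n/k$ indices satisfy $\|G_t^\top v\|\ge\sigma/10$ is at most

$$\binom{T'}{2n/k}\zeta^{T'/2}\le(e\kappa/2)^{2n}e^{-n\sqrt\kappa/2}.$$

Take a net of the unit sphere with mesh $1/(60\sqrt\kappa)$ and at most $(121\sqrt\kappa)^n$ points. For large $\kappa$, with probability at least $0.9$, every net point has at least $2n/k$ such indices. By the singular value bound above, $\|[G_1\cdots G_{T'}]\|\le3\sqrt{\kappa n}$ also holds with probability at least $0.9$.

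On both events, let $v'$ be a net point nearest to a unit vector $v$. Then $\sum_t\|G_t^\top(v-v')\|^2\le n/400$. So at most $n/\sigma^2\le n/k$ indices satisfy $\|G_t^\top(v-v')\|>\sigma/20$. At least $n/k$ of the indices found for $v'$ therefore satisfy $\|G_t^\top v\|\ge\sigma/20$. ∎
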